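# A DIRECT PROOF OF THE LINEAR PROGRAMMING THEOREM FOR FINITE STATE BANDIT INDICES

Claude

*Autonomous unpublished manuscript*

Chen and Katehakis showed that each dynamic allocation index of a finite state, discounted bandit can be read from the solution of one linear program. We give a short, self-contained proof, made of one improvement step and one telescoping sum.

**1. Introduction.** In the multi-armed bandit problem a controller operates one of several independent projects in each period, while the others stay as they are. Each project has a finite state space $S=\{1,\ldots,K\}$, real rewards $r_i$ and a stochastic matrix $(p_{ij})$, all of which may vary with the project. A project operated in state $i$ pays $r_i$ and moves to state $j$ with probability $p_{ij}$. Rewards are discounted by a factor $\alpha\in(0,1)$, and their expected sum is to be maximized.

Gittins and Jones (1974) proved that it is optimal always to operate a project whose current state has the largest index; see also Gittins (1979) and Whittle (1980). An index depends on one project only, so we fix a project and a state $k\in S$. Let $x(t)$, $t\geq 0$, be the Markov chain with transition matrix $(p_{ij})$ and $x(0)=k$. The index of $k$ has two customary descriptions:

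$$M(k)=\min\left\{m \;\middle|\; \sup_{\tau\geq 1}E\left(\sum_{t<\tau}\alpha^t r_{x(t)}+\alpha^\tau m\right)=m\right\},\tag{1}$$

$$M(k)=\sup_{\tau\geq 1}\frac{E\left(\sum_{t<\tau}\alpha^t r_{x(t)}\right)}{1-E(\alpha^\tau)}.\tag{2}$$

Here $\tau$ ranges over stopping times of the chain. We allow $\tau=\infty$, in which case any term with the factor $\alpha^\tau$ is zero. Replacing $\tau$ by $\min\{\tau,n\}$ and letting $n\to\infty$ shows that finite stopping times give the same suprema.

Chen and Katehakis (1986) proved that $M(k)$ is one coordinate of any optimal solution of the program $(P_k)$ stated below. Their proof uses the value of an optimal stopping problem as a function of the retirement reward $m$. It quotes the optimality equation for that value, its monotonicity in $m$, and its description by a second family of linear programs, and then compares those programs with $(P_k)$. Kallenberg (1986) showed that one parametric program gives all the indices of a project.

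The closest work to ours is that of Katehakis and Veinott (1987). They identified $M(k)$ with the optimal value at $k$ of the decision problem in which the project may be restarted from $k$ at any time. This identity gives another proof of the theorem when it is combined with the linear programming theorem for discounted decision problems (d'Epenoux 1963, Derman 1970). A recent verification of the identity appears in Appendix A.2 of arXiv:2612.41060. It starts from the fixed point of the restart operator and its interpretation as an optimal value function.

Both routes first obtain a value function from dynamic programming and then show that the linear program computes it. In this note we start from an optimal solution of $(P_k)$ and read from it a stopping time that attains (2). No result on optimal stopping, decision processes, contractions or duality is needed. We do not assume that (1) and (2) agree, since the proof gives both.

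The two devices we use are classical. The improvement step applies the restart operator of Katehakis and Veinott once. It is the usual argument that a minimal supersolution of a monotone equation is a solution (cf. Tarski 1955). The telescoping sum is the verification argument of optimal stopping (cf. Snell 1952). Our contribution is the observation that these two steps, applied to $(P_k)$ itself, make a complete proof.

**2. Linear programming formulation and proof.** The program $(P_k)$ of Chen and Katehakis is

$$\textit{minimize}\quad \sum_{j\in S}y_j+Kz$$

subject to

$$(1-\alpha)z+y_i-\alpha\sum_{j\in S}p_{ij}y_j\geq r_i,\qquad i\neq k,\tag{3}$$

$$(1-\alpha)z-\alpha\sum_{j\in S}p_{kj}y_j\geq r_k,\tag{4}$$

$$y_i\geq 0\quad(i\in S),\qquad z\text{ real}.$$

The point $y=0$, $z=\max_i r_i/(1-\alpha)$ is feasible. Every feasible point has $y\geq0$ and, by (4), $z\geq r_k/(1-\alpha)$. Hence the feasible points whose objective is at most a given number form a compact set, and an optimal solution exists.

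Put

$$u_i=y_i+z,\qquad q_i(u)=r_i+\alpha\sum_{j\in S}p_{ij}u_j .$$

Since $\sum_j p_{ij}=1$, the program in the variables $(z,u)$ is to minimize $\sum_j u_j$ subject to

$$q_i(u)\leq u_i\quad\text{and}\quad q_k(u)\leq z\leq u_i,\qquad i\in S.\tag{5}$$

The only constraint added here is $q_k(u)\leq u_k$, and it follows from $q_k(u)\leq z\leq u_k$.

LEMMA. *Every optimal $(z,u)$ satisfies*

$$u_k=q_k(u)=z\quad\text{and}\quad u_i=\max\{z,q_i(u)\},\qquad i\in S.\tag{6}$$

PROOF. Let $z'=q_k(u)$ and $u_i'=\max\{z',q_i(u)\}$. By (5), $u'\leq u$ in every coordinate. Each $q_i$ is nondecreasing, so

$$q_i(u')\leq q_i(u)\leq u_i'\quad\text{and}\quad q_k(u')\leq z'\leq u_i',\qquad i\in S.$$

Thus $(z',u')$ is feasible, and optimality forces $u'=u$. Then $z'\leq z\leq u_k=u_k'=z'$, so $z'=z=u_k$ and (6) follows. ∎

THEOREM. *If $(z,y)$ is any optimal solution of $(P_k)$, then $z=M(k)$, whether $M(k)$ is defined by (1) or by (2).*

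PROOF. Write $q_i$ for $q_i(u)$. For every stopping time $\tau\geq1$,

$$\begin{aligned}
E\sum_{t<\tau}\alpha^t r_{x(t)}
&=E\sum_{t<\tau}\alpha^t\left(q_{x(t)}-\alpha u_{x(t+1)}\right)\\
&\leq E\sum_{t<\tau}\alpha^t\left(u_{x(t)}-\alpha u_{x(t+1)}\right)\\
&=u_k-E\left(\alpha^\tau u_{x(\tau)}\right)\\
&\leq z\left(1-E(\alpha^\tau)\right).
\end{aligned}\tag{7}$$

The first line holds because $x(0),\ldots,x(t)$ determine whether $t<\tau$, and given these states $q_{x(t)}-\alpha u_{x(t+1)}$ has mean $r_{x(t)}$. The third line telescopes. All terms are bounded by a constant times $\alpha^t$, so both steps are valid even if $\tau$ is unbounded or infinite. The two inequalities come from (6).

Now let $\sigma$ be the first $t\geq 0$ with $q_{x(t)}<z$, or $\infty$ if there is none. Since $q_k=z$, we have $\sigma\geq1$. By (6), $u_{x(t)}=q_{x(t)}$ for $t<\sigma$, and $u_{x(\sigma)}=z$ when $\sigma<\infty$. So both inequalities in (7) are equalities for $\tau=\sigma$. Dividing (7) by $1-E(\alpha^\tau)>0$ shows that the supremum in (2) is $z$.

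For $\tau=\sigma$ the expectation in (1) equals $m+(z-m)(1-E(\alpha^\sigma))$. If $m<z$, this exceeds $m$. If $m=z$, it equals $m$, and by (7) no stopping time gives more. Therefore the minimum in (1) is also $z$. ∎

REMARKS. The stopping values with which the original proof begins can be recovered afterwards. Start the chain at any state $i$ and allow $\tau\geq0$. The computation in (7) then gives the bound $u_i-zE(\alpha^\tau)$, again with equality at $\sigma$. Hence

$$y_i+M(k)=\max_{\tau\geq0}E\left(\sum_{t<\tau}\alpha^t r_{x(t)}+\alpha^\tau M(k)\;\middle|\;x(0)=i\right),$$

and in particular $(P_k)$ has exactly one optimal solution. The proof also applies without change to any objective $\sum_j c_j(y_j+z)$ with all $c_j>0$.

**References**

Chen, Y. R. and Katehakis, M. N. (1986). Linear Programming for Finite State Multi-Armed Bandit Problems. *Math. Oper. Res.* **11** 180–183.

d'Epenoux, F. (1963). A Probabilistic Production and Inventory Problem. *Management Sci.* **10** 98–108.

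Derman, C. (1970). *Finite State Markovian Decision Processes.* Academic Press, New York.

*Finding a Population Having the Better Distribution: Theory and Sequential Search.* Preprint, arXiv:2612.41060.

Gittins, J. C. (1979). Bandit Processes and Dynamic Allocation Indices. *J. Roy. Statist. Soc. Ser. B* **41** 148–164.

——— and Jones, D. M. (1974). A Dynamic Allocation Index for the Sequential Design of Experiments. In J. Gani, K. Sarkadi and I. Vincze (Eds.), *Progress in Statistics*, North-Holland, Amsterdam, 241–266.

Kallenberg, L. C. M. (1986). A Note on M. N. Katehakis' and Y.-R. Chen's Computation of the Gittins Index. *Math. Oper. Res.* **11** 184–186.

Katehakis, M. N. and Veinott, A. F., Jr. (1987). The Multi-Armed Bandit Problem: Decomposition and Computation. *Math. Oper. Res.* **12** 262–268.

Snell, J. L. (1952). Applications of Martingale System Theorems. *Trans. Amer. Math. Soc.* **73** 293–312.

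Tarski, A. (1955). A Lattice-Theoretical Fixpoint Theorem and Its Applications. *Pacific J. Math.* **5** 285–309.

Whittle, P. (1980). Multi-Armed Bandits and the Gittins Index. *J. Roy. Statist. Soc. Ser. B* **42** 143–149.
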